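# LINEARLY SPANNING DIRECTIONS IN DERIVATE CRITERIA FOR CONSTANCY AND THE LIPSCHITZ CONDITION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $f$ be a continuous function on a real Hilbert space $H$. By a theorem of Clarke, Stern and Wolenski, $f$ is constant if, at each point, the directions in which its one-sided derivative vanishes have closed convex hull $H$. We determine when the closed convex hull can be replaced by the linear span. In finite dimensions it always can. In infinite dimensions it can, for all functions with a given concave local modulus of continuity $\omega$, if and only if $\liminf_{t\downarrow0}\omega(t)/t^\alpha=0$ for every $\alpha<1$. Necessity rests on an example: for each $\alpha\in(0,1)$ there is a nonconstant $\alpha$-Hölder function which, near every point $x$, is constant on $x+K_x$, where $K_x$ is a closed convex cone with $K_x-K_x=H$. If the span is only required to be dense, the threshold in infinite dimensions is the Lipschitz condition.

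## 1. Introduction.

It is classical that a continuous function on the line is constant if at each point one of its two one-sided derivatives is zero, even when the side changes from point to point (see Saks [5]). In higher dimensions the choice of a side becomes the choice of a set of directions. Clarke, Stern and Wolenski [2, Corollaries 3.5, 3.8 and 3.9] used proximal subgradients to obtain derivate criteria for monotonicity, Lipschitz behavior and constancy in which this set depends arbitrarily on the point. Their criteria for the last two properties require the directions to span the space *positively*, so on the line they call for both sides. Our aim is to find out exactly when linear spanning will do.

In what follows $H$ is a real Hilbert space. For a real function $f$ defined near $x$, put

$$Z_f(x):=\Big\{v\in H:\ \lim_{t\downarrow0}\frac{f(x+tv)-f(x)}{t}=0\Big\}.$$

Corollary 3.5 of [2], applied to the cone $H$, shows that a lower semicontinuous $f\colon H\to R$ is constant whenever

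$$\overline{\operatorname{co}}\,Z_f(x)=H\quad\forall x. \tag{1.1}$$

We shall consider the alternative hypotheses

$$\operatorname{span}Z_f(x)=H\quad\forall x, \tag{1.2}$$

$$\overline{\operatorname{span}}\,Z_f(x)=H\quad\forall x. \tag{1.3}$$

Either one forces a differentiable function to be constant. Lower semicontinuity is not enough, as the characteristic function of $(0,\infty)$ shows, so we assume continuity throughout.

To see that the dimension matters, consider on $\ell_2$ the continuous function

$$f(x)=x_0+\sum_{k\ge1}\operatorname{dist}(x_k,2^{-k}\mathbb Z). \tag{1.4}$$

Let $\varepsilon_k=\pm1$ be the right derivative of the $k$th summand at $x_k$. Then $e_k-\varepsilon_ke_0\in Z_f(x)$. A vector orthogonal to all these directions has coordinates of equal absolute value, and so is zero. Thus (1.3) holds. This device exploits an unbounded linear functional and says nothing about (1.2), which is a more delicate hypothesis. The full picture is as follows.

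(a) If $\dim H<\infty$, then (1.2) implies constancy for every continuous function.

(b) If $\dim H=\infty$, then (1.2) implies constancy for all functions with concave local modulus of continuity $\omega$ if and only if $\liminf_{t\downarrow0}\omega(t)/t^\alpha=0$ for every $\alpha<1$.

(c) If $\dim H=\infty$, then (1.3) implies constancy for all such functions if and only if $\omega(t)=O(t)$.

Statement (b) is the main result. The modulus $t\log(1/t)$ suffices for it, while no Hölder modulus $t^\alpha$ with $\alpha<1$ does. The counterexamples satisfy much more than (1.2): near each point they are exactly constant on a convex cone with that vertex, and every vector is a difference of two vectors of the cone.

Some earlier work should be credited. For $H=R^2$, statement (a) is contained in the theorem of Men'shov and Trokhimchuk on the holomorphy of functions whose difference quotient has the same finite limit along two noncollinear rays at each point [3], [6]. Our use of Baire's theorem on the singular set is the customary one in that subject, and (a) is included mainly for comparison. In separable Banach spaces, the closest work known to us is that of Zajíček [7], which extends a result of Ioffe. It derives differentiability, outside a $\sigma$-directionally porous set, from one-sided derivatives in a point-dependent set of directions with dense span. There the derivatives are taken in the Hadamard sense, or else the function is pointwise Lipschitz; we assume neither. The positive half of (c) is immediate from the theorem of Preiss [4], and (1.4) is a series of Takagi type. For a *fixed* cone, the effect of an empty interior on cone-monotone functions is studied by Borwein, Burke and Lewis [1].

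Section 2 collects the tools. In §3 we prove a Lipschitz criterion which gives (a) and the positive half of (b). The Hölder example is constructed in §4, where (b) and (c) are completed.

## 2. Preliminaries.

DEFINITION 2.1. A *modulus* is a continuous, concave, increasing function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. A function $f$ on an open set is *of class $C^\omega$* if each point has a neighborhood on which $|f(x)-f(y)|\le L\omega(\|x-y\|)$ for some $L$. We call $\omega$ *nearly linear* if

$$\liminf_{t\downarrow0}\frac{\omega(t)}{t^\alpha}=0\quad\forall\alpha<1.$$

The following is the only deep result that we use. Here $f'$ denotes the Fréchet derivative.

THEOREM 2.2 (PREISS [4]). *Let $f$ be Lipschitz on an open convex subset of $H$. If $\|f'(x)\|\le C$ wherever $f'(x)$ exists, then $f$ is Lipschitz of rank $C$.*

Let $U\subset H$ be open and $f\colon U\to R$. We write

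$$|D|f(x;v):=\limsup_{t\downarrow0}\frac{|f(x+tv)-f(x)|}{t}.$$

For a positive integer $q$, let $V_q(x)$ be the set of unit vectors $v$ such that $x+tv\in U$ and $|f(x+tv)-f(x)|\le qt$ for $0\le t\le1/q$. These sets increase with $q$, and their union consists of the unit vectors with $|D|f(x;v)<\infty$. Put $\theta_q:=(1-1/(4q^2))^{1/2}$.

LEMMA 2.3. *(a) Suppose that $\{v:|D|f(x;v)<\infty\}$ spans $H$. Then for some $q$,*

$$\text{for every unit vector }\xi\text{ there is }v\in V_q(x)\text{ with }|\langle\xi,v\rangle|\ge1/q. \tag{2.1}$$

*(b) Suppose that $v\in V_q(z)$, $\|y-z\|\le1$ and $\langle v,y-z\rangle\ge\|y-z\|/(2q)$. Then there is $z'\in U$ with*

$$|f(z')-f(z)|\le\|y-z\|,\qquad\|y-z'\|\le\theta_q\|y-z\|.$$

PROOF. (a) The closed symmetric convex sets $q\,\overline{\operatorname{co}}\,(V_q(x)\cup-V_q(x))$ cover $H$. By Baire's theorem one of them contains a ball about $0$. For this $q$, the quantity $\sup\{|\langle\xi,v\rangle|:v\in V_q(x)\}$ has a positive lower bound on the unit sphere. Now increase $q$.

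(b) Take $z'=z+tv$ with $t=\|y-z\|/(2q)$. Then $|f(z')-f(z)|\le qt$ and $\|y-z'\|^2\le\|y-z\|^2-t^2$. ∎

## 3. Lipschitz behavior and constancy.

THEOREM 3.1. *Let $U\subset H$ be open and convex, and let $f\colon U\to R$ be continuous. Assume either that $\dim H<\infty$, or that $f$ is of class $C^\omega$ for a nearly linear modulus $\omega$. Suppose that $\{v:|D|f(x;v)<\infty\}$ spans $H$ for every $x\in U$, and that $\|f'(x)\|\le C$ wherever $f'(x)$ exists. Then $f$ is Lipschitz of rank $C$ on $U$.*

PROOF. Let $F$ be the relatively closed set of points of $U$ having no neighborhood on which $f$ is Lipschitz. Theorem 2.2 and continuity give

$$|f(x)-f(y)|\le C\|x-y\|\quad\text{if the open segment }(x,y)\text{ misses }F. \tag{3.1}$$

It therefore suffices to show that $F$ is empty. Suppose it is not. After replacing $U$ by a small ball about a point of $F$, we may assume that $f$ is uniformly continuous, and in the second case that it has modulus $L\omega$ on $U$.

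We first cover $F$ by countably many sets. In the second case we use the sets of $x\in F$ satisfying (2.1), for $q=1,2,\dots$.

In the first case, fix a countable dense subset of $H$. Consider the pairs $(q,b)$, where $b$ is a finite part of this subset and

$$\max_{e\in b}|\langle\xi,e\rangle|\ge2/q\quad\text{for all unit vectors }\xi. \tag{3.2}$$

To such a pair assign the set of $x\in F$ for which every $e\in b$ is within $1/q$ of a vector of $V_q(x)$. These sets cover $F$. Indeed, for large $q$ the set $V_q(x)$ contains a basis satisfying (3.2) with $3/q$ in place of $2/q$, and we may approximate that basis.

In either case Baire's theorem provides a member $E$ of the cover, with index $q$, and an open ball $U_0\subset U$ of radius at most $1/4$ about a point $x_0\in F$, such that $F\cap U_0\subset\bar E$. Put $\theta:=1-(1-\theta_q)/4$, so that $\max\{\theta_q,2/3\}<\theta<1$.

*Claim.* Let $x,y\in U_0$ and $d=\|x-y\|$. There are pairs $(x_i,y_i)$ of points of $U$ within $3d$ of $x$, at most one pair in the first case and at most two in the second, such that

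$$\sum_i\|x_i-y_i\|\le\theta d,\qquad|f(x)-f(y)|\le(C+3)d+\sum_i|f(x_i)-f(y_i)|. \tag{3.3}$$

We may assume $d>0$. Consider the first case. If $[x,y]$ contains at most one point of $F$, then by (3.1) no pair is needed. Otherwise let $\bar x,\bar y$ be the first and last points of $F$ on $[x,y]$. Choose distinct $\tilde x,\tilde y\in E$ so close to them that both lie within $2d$ of $x$ and

$$\theta_q\|\tilde x-\tilde y\|\le\theta d,\qquad|f(x)-f(y)|\le(C+1)d+|f(\tilde x)-f(\tilde y)|.$$

In particular $\|\tilde x-\tilde y\|\le2d\le1$. Let $\xi$ be the unit vector in the direction $\tilde y-\tilde x$. By (3.2), either some $v\in V_q(\tilde x)$ has $\langle v,\xi\rangle\ge1/q$, or some $v\in V_q(\tilde y)$ has $\langle v,-\xi\rangle\ge1/q$. Lemma 2.3(b) moves one of the two points towards the other, and the resulting pair satisfies (3.3).

Consider the second case. If the middle third of $[x,y]$ misses $F$, take the endpoints of the two outer thirds and use (3.1). Otherwise let $\bar z\in F$ lie in the middle third, and take $z\in E$ close to $\bar z$. By (2.1), some $v\in V_q(z)$ has $|\langle v,y-x\rangle|\ge d/q$. Suppose that this inner product is positive; the other sign is treated with $x$ and $y$ interchanged. If $z$ was taken close enough to $\bar z$, then

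$$\langle v,y-z\rangle\ge\frac{\|y-z\|}{2q},\qquad\|y-z\|\le d,\qquad\|x-z\|+\theta_q\|y-z\|\le\theta d.$$

The last inequality holds because its left side is at most $d-(1-\theta_q)d/3$ at $z=\bar z$. With $z'$ from Lemma 2.3(b), the pairs $(x,z)$ and $(z',y)$ satisfy (3.3). This proves the claim.

Now apply the claim to each new pair, and repeat $k$ times. All points produced lie within $3d/(1-\theta)$ of $x$, so they remain in $U_0$ when $x$ and $y$ are close to $x_0$. We obtain

$$|f(x)-f(y)|\le\frac{(C+3)d}{1-\theta}+R_k,$$

where $R_k$ is the sum of the absolute increments of $f$ over pairs of total length at most $\theta^kd$.

In the first case there is at most one such pair, so $R_k\to0$. In the second there are at most $2^k$, and concavity gives

$$R_k\le L2^k\omega\big((\theta/2)^kd\big).$$

Choose $\alpha<1$ with $2(\theta/2)^\alpha<1$. There are arbitrarily small $t>0$ with $\omega(t)\le t^\alpha$. For such a $t$, take $k$ with $(\theta/2)^kd\le t<(\theta/2)^{k-1}d$. Then

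$$R_k\le2Ld^\alpha\big(2(\theta/2)^\alpha\big)^{k-1},$$

and hence $\liminf R_k=0$.

In both cases $f$ is Lipschitz near $x_0$, which contradicts $x_0\in F$. ∎

Part (a) below is a counterpart of [2, Corollary 3.8] in which only $\Lambda_x\cup-\Lambda_x$ has to be a bounding set in the sense of that paper.

COROLLARY 3.2. *Let $f$ be continuous on an open convex set $U\subset H$. Assume either that $\dim H<\infty$, or that $f$ is of class $C^\omega$ with $\omega$ nearly linear.*

*(a) The function $f$ is Lipschitz of rank $C$ if and only if for each $x\in U$ there is a set $\Lambda_x$ spanning $H$ such that*

$$\sup_{v\in\Lambda_x}|\langle\xi,v\rangle|\ge\|\xi\|\quad\forall\xi\in H,\qquad|D|f(x;v)\le C\quad\forall v\in\Lambda_x.$$

*(b) The function $f$ is constant if and only if $Z_f(x)$ spans $H$ for each $x\in U$.*

PROOF. Necessity is clear, with the unit ball as $\Lambda_x$. Conversely, wherever $f'(x)$ exists, the hypothesis of (a) gives $\|f'(x)\|\le C$ and that of (b) gives $f'(x)=0$. Apply Theorem 3.1. ∎

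## 4. Hölder functions that are constant on generating cones.

THEOREM 4.1. *Let $\dim H=\infty$ and $0<\alpha<1$. There exist a bounded nonconstant $\alpha$-Hölder function $f\colon H\to R$ and a number $\kappa$ with the following property. For every $x\in H$ there is a closed convex cone $K_x$ such that*

*(a) $f(x+v)=f(x)$ for all $v\in K_x$ of sufficiently small norm;*

*(b) every $v\in H$ is the difference of two elements of $K_x$ of norm at most $\kappa\|v\|$.*

The function is built like the Cantor function, one digit in base $m$ at a time. Each digit is controlled by its own infinite dimensional block of variables. In each block we find a direction which protects the digit against all slower motions in a fixed generating cone, and against the drift inherited from earlier blocks. Successive blocks differ in scale by a factor $O(m\log m)$, and this is why the Hölder exponent tends to $1$.

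We begin with a single block. Fix an integer $m\ge5$ and put

$$\lambda:=7+2\log m,\qquad N:=3\lambda(m+1),\qquad c_j:=3\lambda j\quad(1\le j\le m).$$

Since $1+4N\le1+120m^2\le e^7m^2$, we have

$$\log(1+4N)\le\lambda. \tag{4.1}$$

We write $\operatorname{med}$ for the median of three numbers, and $s^\pm=\max\{\pm s,0\}$. In the complex plane let

$$Q:=\{\zeta:|\zeta|\ge4N,\ |\arg\zeta|\le2\pi/3\},\qquad W:=\{0\}\cup\{\zeta:|\arg(-\zeta)|\le\pi/6\},$$

and set $\rho(\zeta):=\operatorname{dist}(\zeta,Q)$. Then

$$\rho(\zeta)=0\quad\text{if }\operatorname{Re}\zeta\ge4N, \tag{4.2}$$

$$\rho(\zeta)\ge N\quad\text{if }|\zeta|\le3N\text{ or }\operatorname{dist}(\zeta,W)\le N, \tag{4.3}$$

$$\rho(\zeta)\le\rho(0)=4N\quad\text{if }|\zeta|\le4N. \tag{4.4}$$

For (4.3), note that the distance from $Q$ to $W$ is $2N$. For (4.4), note that $Q$ contains a point of modulus $4N$ making an angle of at most $\pi/3$ with $\zeta$.

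Let $X$ be the space of square summable complex sequences, regarded as a real Hilbert space, and let $e_1,e_2,\dots$ be the usual unit sequences. Let $\mathcal W$ be the convex cone of those $w\in X$ whose coordinates all lie in $W$. Put $\gamma_n:=c_j$ when $n\equiv j\pmod m$. For $x\in X$ define

$$g_0:=c_1,\qquad g_n:=\operatorname{med}\big(\gamma_n-\rho(x_n),\,g_{n-1},\,\gamma_n+\rho(x_n)\big).$$

Thus $g_n$ lies between $g_{n-1}$ and $\gamma_n$. It equals $\gamma_n$ if $\rho(x_n)=0$, and it equals $g_{n-1}$ if $\rho(x_n)\ge N$. By (4.3) the sequence is eventually constant, and we call its final value $G(x)$. The median is Lipschitz of rank $1$ for the maximum norm, so $G\colon X\to[c_1,c_m]$ is Lipschitz of rank $1$. Also $G(4Ne_j)=c_j$ for $1\le j\le m$. Let

$$S_j^+:=\{G\ge c_j\},\qquad S_j^-:=\{G\le c_j\},\qquad d_j^\pm(x):=\operatorname{dist}(x,S_j^\pm).$$

LEMMA 4.2. *Each $x\in X$ has a nearest point $z$ in $S_j^+$ for which $z-x$ has finite support, and $d_j^+(x)\le4N$. The same holds for $S_j^-$.*

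PROOF. Write $c=c_j$. By the recursion, $S_j^+$ is the union of the sets

$$T_n:=\{z:\ \rho(z_n)\le\gamma_n-c,\ \ \rho(z_i)\ge c-\gamma_i\ \ \forall i>n\},\qquad n\ge0,$$

where for $n=0$ the first condition is replaced by $c_1\ge c$. Each $T_n$ is defined by closed conditions on separate coordinates, and $x$ satisfies all but finitely many of them. Hence each nonempty $T_n$ contains a point nearest to $x$ which differs from $x$ in finitely many coordinates.

For large $n$, the set $T_n$ is empty if $\gamma_n<c$, and otherwise

$$\operatorname{dist}(x,T_n)=\rho(x_n)-(\gamma_n-c).$$

Along each residue class modulo $m$ with $\gamma_n\ge c$, these numbers converge. By (4.4) they are eventually no larger than their limit, which is at most $4N$. So $\inf_n\operatorname{dist}(x,T_n)$ is attained and is at most $4N$. The argument for $S_j^-$ is symmetric. ∎

We now couple the block to a parameter $s\in[-1,1]$, which will be supplied by the preceding block. Put $l(s):=Ns^+$ and $u(s):=N(1-s^-)$, so that $l\le u$. Define

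$$A_j(s,x):=\big(l(s)-c_j+\lambda\big)^++2-\log\big(1+d_j^+(x)\big),$$

$$B_j(s,x):=\big(c_j-u(s)+\lambda\big)^++2-\log\big(1+d_j^-(x)\big),$$

$$a_j:=\big(\min\{1,\ u-c_j+1,\ A_j\}\big)^+,\qquad b_j:=\big(\min\{1,\ c_j-l+1,\ B_j\}\big)^+,$$

and finally $Y_j:=a_j-b_j$. This function takes values in $[-1,1]$, and

$$|Y_j(s,x)-Y_j(s',x')|\le2N|s-s'|+2\|x-x'\|. \tag{4.5}$$

LEMMA 4.3. *At every point $(s,x)$ the following hold.*

*(a) $\max\{a_j,b_j\}=1$ for each $j$.*

*(b) If $|Y_j|<1$, then $Y_i=1$ for $i<j$ and $Y_i=-1$ for $i>j$.*

*(c) If $|s|\ge1-2\lambda/N$, then $Y_j=\operatorname{sign}s$ for each $j$.*

*(d) If $s=0$ and $G(x)=c_j$, then $Y_j=0$.*

PROOF. Let $h:=\operatorname{med}(l(s),G(x),u(s))$. If $h\ge c_j$, then $u\ge c_j$, and either $G\ge c_j$ or $l\ge c_j$. Either possibility gives $A_j\ge2$, the second by Lemma 4.2 and (4.1). Hence $a_j=1$.

If $h\le c_j-\lambda$, then $l\le c_j-\lambda$, and either $u\le c_j-\lambda$ or $G\le c_j-\lambda$. In the latter event $d_j^+\ge\lambda\ge7$, so $A_j\le2-\log8<0$. Either way $a_j=0$.

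Symmetrically, $b_j=1$ if $h\le c_j$, and $b_j=0$ if $h\ge c_j+\lambda$. This proves (a) and (d), and shows that

$$Y_j=\operatorname{sign}(h-c_j)\quad\text{whenever }|h-c_j|\ge\lambda.$$

Part (b) follows because consecutive $c_j$ differ by $3\lambda$. Under the hypothesis of (c), either $h\ge N-2\lambda=c_m+\lambda$ or $h\le2\lambda=c_1-\lambda$, according to the sign of $s$. ∎

The next lemma supplies the protecting direction. One part of it acts at once, by moving towards the level $G=c_j$. The other part acts after a delay, by using a remote coordinate to fix $G$ at that level permanently.

LEMMA 4.4. *For each $j$ and each $x\in X$ there is $p\in X$, with $\|p\|\le10N$, having the following property. Suppose that $\tau\ge0$, $s\in[-1,1]$, $s'$ lies between $s$ and $0$, $w\in\mathcal W$, and*

$$N|s'-s|\le\tau/3,\qquad\|w\|\le\tau/3.$$

*Then $Y_j(s',x+w+\tau p)$ lies between $Y_j(s,x)$ and $0$, and differs from $Y_j(s,x)$ by at most $15\tau$.*

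PROOF. We drop the index $j$ and assume that $G(x)\le c$. The other case follows on interchanging $S^+,A,a$ with $S^-,B,b$.

Let $z\in S^+$ be as in Lemma 4.2, and put $d:=\|z-x\|\le4N$. Since $z$ is a nearest point, $G\le c$ on $[x,z]$. Choose $n$ beyond the support of $z-x$, with $\gamma_n=c$ and $|x_i|\le N$ for all $i\ge n$. Set

$$p:=z-x+6Ne_n,\qquad x':=x+w+\tau p.$$

A prime on $A,B,a,b$ or $Y$ will denote the value at $(s',x')$, and we put $d':=d^+(x')$. We first show that

$$\min\{1,A'\}\ge\min\{1,A\},\qquad B'\ge1. \tag{4.6}$$

Let $\tau\ge1$. Then $\operatorname{Re}x'_n\ge6N\tau-N-\tau/3\ge4N$, while $\operatorname{dist}(x'_i,W)\le N$ for $i>n$. By (4.2) and (4.3), $G(x')=c$. Hence $A',B'\ge2$.

Let $\tau\le1$. For $y\in[x,z]$, the number $G(y+6N\tau e_n)$ lies between $G(y)$ and $c$, by the choice of $n$. Hence $x+\tau p\in S^-$ and $z+6N\tau e_n\in S^+$. It follows that

$$d^-(x')\le\tau/3,\qquad d'\le(1-\tau)d+\tau/3. \tag{4.7}$$

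The first inequality gives $B'\ge1$. If $d\le1$, the second gives $d'\le1$ and $A'\ge1$. If $d>1$, it gives

$$\frac{1+d'}{1+d}\le1-\tau\,\frac{d-1/3}{1+d}\le1-\frac\tau3.$$

The logarithmic term of $A$ then gains at least $\tau/3$, while the first term loses at most $N|s'-s|\le\tau/3$. So $A'\ge A$, and (4.6) is proved.

Since $u(s')\ge u(s)$ and $l(s')\le l(s)$, we conclude that $a'\ge a$ and $b'\ge b$. By Lemma 4.3(a), $Y'$ lies between $Y$ and $0$. In particular $|Y'-Y|\le1$, so the remaining estimate needs proof only for $\tau\le1/14$. For such $\tau$ we claim that

$$1+d'\ge(1-7\tau)(1+d). \tag{4.8}$$

If $d\ge N$, this follows from $\|x'-x\|\le\tau(d+6N+1/3)\le7\tau(1+d)$.

If $d<N$, then $d'<N$ by (4.7). Let $z'$ be a point of $S^+$ nearest to $x'$, and put $z'':=z'-6N\tau e_n$. The $n$th coordinates of both $z'$ and $z''$ have modulus at most $3N$, so $G(z'')=G(z')$ by (4.3). Therefore

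$$d\le\|z''-x\|\le d'+\tau d+\tau/3,$$

which again gives (4.8).

From (4.8) we get $A'-A\le\tau/3-\log(1-7\tau)\le15\tau$. Since $u$ changes by at most $\tau/3$, we have $0\le a'-a\le15\tau$. Since $B\ge2$ and $B'\ge1$, we also have $0\le b'-b\le\tau/3$. Thus $|Y'-Y|\le15\tau$. ∎

PROOF OF THEOREM 4.1. It suffices to treat a separable space. In general one composes with the orthogonal projection onto a separable infinite dimensional closed subspace, and adds the orthogonal complement to each cone. So let $H$ be the $\ell_2$-sum of countably many copies of $X$, with points $x=(x^1,x^2,\dots)$.

Put $M:=90N$. As $M=O(m\log m)$, we may fix $m$ so large that

$$\beta:=\frac{\log m}{\log M}\ge\alpha.$$

*Definition of $f$.* For finite words $\sigma$ in the letters $1,\dots,m$, define $y_\sigma\colon H\to[-1,1]$ by

$$y_\emptyset:=0,\qquad y_{\sigma j}(x):=Y_j\big(y_\sigma(x),M^kx^k\big)\quad\text{when }|\sigma|=k-1.$$

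Call $\sigma$ *active* at $x$ if $|y_\sigma(x)|<1$. By Lemma 4.3(c), an inactive word passes its value $\pm1$ to all its extensions. Induction and Lemma 4.3(b) now give the following fact.

(4.9) If $\sigma$ is active at $x$, then all lexicographically earlier words of the same length have value $1$ at $x$, and all later ones have value $-1$.

In particular, at most one word of each length is active at $x$. Let

$$f_k:=m^{-k}\sum_{|\sigma|=k}y_\sigma.$$

Only an active word of length $k$ and its extensions contribute to $f_{k+1}-f_k$, so $|f_{k+1}-f_k|\le2m^{-k}$. Hence $f_k$ converges uniformly to a function $f$ with

$$|f|\le1,\qquad|f-f_k|\le3m^{-k}. \tag{4.10}$$

If $Mx^1=4Ne_m$, then $f_1(x)=(m-1)/m$ by Lemma 4.3(b) and (d), and so $f(x)>0$. Likewise $f(x)<0$ if $Mx^1=4Ne_1$. Thus $f$ is not constant.

*The Hölder condition.* By (4.5) and induction, $y_\sigma$ is Lipschitz of rank $3M^k$ when $|\sigma|=k$. On any line, the derivative of $y_\sigma$ vanishes at almost every point where $\sigma$ is inactive. Therefore $f_k$ is Lipschitz of rank $3(M/m)^k$. If $M^{-k-1}<\|x-y\|\le M^{-k}$, then (4.10) gives

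$$|f(x)-f(y)|\le9m^{-k}\le9m\|x-y\|^\beta.$$

Being bounded, $f$ is $\alpha$-Hölder on $H$.

*The cones.* Fix $x$. Suppose first that for some $k$ no word of length $k$ is active at $x$. By continuity and Lemma 4.3(c), each $y_\sigma$ with $|\sigma|=k+1$ is identically $1$ or identically $-1$ near $x$. Then $f$ is constant near $x$, and we take $K_x=H$.

Otherwise there is a sequence $j_1,j_2,\dots$ such that every word $\sigma_k=j_1\cdots j_k$ is active at $x$. Let $p^k$ be the vector that Lemma 4.4 assigns to the index $j_k$ and the point $M^kx^k$. Let $K$ consist of all $v=(w^k+r_kp^k)_{k\ge1}$ such that

$$(r_k)\in\ell_2,\qquad w^k\in\mathcal W,\qquad r_k\ge3\|w^k\|,\qquad r_{k+1}\ge r_k/2. \tag{4.11}$$

Since $\|p^k\|\le10N$, this is a convex cone in $H$. We take $K_x$ to be its closure.

To prove (a), let $v\in K$, and write

$$s_k:=y_{\sigma_k}(x),\qquad s_k':=y_{\sigma_k}(x+v),\qquad\tau_k:=M^kr_k,$$

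with $s_0=s_0'=\tau_0=0$. We claim that $s_k'$ lies between $s_k$ and $0$, and that $|s_k'-s_k|\le15\tau_k$. Suppose this holds for $k-1$. By (4.11) and the choice of $M$,

$$N|s'_{k-1}-s_{k-1}|\le15N\tau_{k-1}\le\frac{30N}{M}\tau_k=\frac{\tau_k}3,\qquad\|M^kw^k\|\le\frac{\tau_k}3.$$

Since $M^k(x^k+v^k)=M^kx^k+M^kw^k+\tau_kp^k$, Lemma 4.4 gives the claim for $k$.

Consequently every $\sigma_k$ is active at $x+v$. By (4.9), $|f_k(x+v)-f_k(x)|\le m^{-k}$ for all $k$, so $f(x+v)=f(x)$. By continuity this holds for all $v\in K_x$.

To prove (b), let $v\in H$ be arbitrary. The sector $W$ contains the disc of radius $1$ about $-2$. So if we put $w_n^k:=-2|v_n^k|$, both $w^k$ and $v^k+w^k$ belong to $\mathcal W$ and have norm at most $3\|v^k\|$. Let

$$r_k:=9\sum_{i\le k}2^{i-k}\|v^i\|.$$

This sequence has $\ell_2$-norm at most $18\|v\|$, and (4.11) holds both for $(w^k)$ and for $(v^k+w^k)$. Thus

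$$v=(v^k+w^k+r_kp^k)_k-(w^k+r_kp^k)_k$$

is a difference of two elements of $K$, each of norm at most $(3+180N)\|v\|$. ∎

We can now give the exact thresholds.

THEOREM 4.5. *Let $\dim H=\infty$, and let $\omega$ be a modulus.*

*(a) Every function of class $C^\omega$ on $H$ satisfying (1.2) is constant if and only if $\omega$ is nearly linear.*

*(b) Every function of class $C^\omega$ on $H$ satisfying (1.3) is constant if and only if $\omega(t)=O(t)$ as $t\downarrow0$.*

PROOF. (a) Sufficiency is Corollary 3.2(b). If $\omega$ is not nearly linear, then $t^\alpha=O(\omega(t))$ as $t\downarrow0$ for some $\alpha\in(0,1)$. The function of Theorem 4.1 is then of class $C^\omega$, and it satisfies (1.2) because $K_x\subset Z_f(x)$.

(b) If $\omega(t)=O(t)$, then $f$ is locally Lipschitz. By (1.3) its derivative vanishes wherever it exists, and Theorem 2.2 applies.

Otherwise $\omega(t)/t\to\infty$ as $t\downarrow0$, by concavity. As before we may take $H=\ell_2$. Choose $t_n\downarrow0$ with $\omega(t)\ge nt$ for $t\le t_n$, and let

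$$f(x):=x_0+\sum_{k\ge1}\operatorname{dist}(x_k,2^{-k}t_k\mathbb Z).$$

The argument following (1.4) shows that this nonconstant function satisfies (1.3). If $t=\|x-y\|$ lies in $(t_{n+1},t_n]$, then

$$|f(x)-f(y)|\le(n+1)t+t_{n+1}\le3nt\le3\omega(t).$$

Hence $f$ is of class $C^\omega$. ∎

REMARK 4.6. The sets $\Lambda_x=K_x$ satisfy the conditions of Corollary 3.2(a) with $C=0$. In infinite dimensions, then, that Lipschitz criterion also holds for the class $C^\omega$ precisely when $\omega$ is nearly linear.

REMARK 4.7. Two natural strengthenings of Theorem 4.1 are impossible. The cone cannot be independent of $x$, for $f$ would then be constant on all lines parallel to a spanning set of vectors. In a separable space the cones cannot all have interior, for $f$ would then take each of its values on an open set, and so would have countable range. On the quantitative side, our constant $\kappa$ grows rapidly as $\alpha\uparrow1$, and we have not determined its best possible growth.
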